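# Approximate Secrecy Capacity of Gaussian Line Networks with Two Coalitions of Untrusted Relays

Claude

*Autonomous unpublished manuscript*

*Abstract*—He and Yener showed that lattice codes carry a secret message over a line of untrusted relays at a rate that does not depend on the number of hops, provided that no two relays share what they hear. This paper allows collusion. We consider a Gaussian line of $K$ full-duplex relays that belong alternately to two operators. The relays follow the protocol, each operator pools the observations of all its relays, and the message must be weakly secret from each operator. Let $P$ be the signal-to-noise ratio. With a free public channel, we show that the secrecy capacity is within 6 bits of $\frac14\log_2(1+P)+\frac14\log_2(1+P/K)$ for all $K$ and $P$. Without a public channel, it is $\frac14\log_2P+O(1)$ for each fixed $K\ge3$ as $P\to\infty$, while the best rate achievable regardless of the number of hops is $\frac16\log_2P+O(\log\log P)$. The converses cover all adaptive schemes and rest on a new information inequality for Markov chains observed through noisy differences.

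## I. INTRODUCTION

Information theoretic secrecy goes back to Shannon [1] and Wyner [2]. In a wireless network, the parties from whom a message must be hidden may be the very relays that forward it. He and Yener [3] studied a Gaussian line in which every relay is untrusted. In their scheme a relay decodes only the sum of two lattice points, one from each neighbor. Apart from a factor $1/2$ due to half-duplex operation, the resulting secrecy rate is within a constant of the capacity of one link, for any number of hops.

Vatedka, Kashyap and Thangaraj [4] extended this result to strong and perfect secrecy. For a single relay, Ren, Goseling, Weber and Gastpar [5] reduced the loss at high signal-to-noise ratio to half a bit. Lines of untrusted amplify-and-forward relays are studied in [6]. None of these works allows relays to collude, and the assumption matters. In the notation of [3, (44)-(52)], relay $k$ learns $J_{k-1}$ and $t_0\oplus J_{k-1}\oplus J_k$, while relay $k+2$ learns $J_k$. Together they recover the data point $t_0$.

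The relays of a long line will rarely all have different owners. We study the opposite extreme, in which there are only two owners, and ask two questions:

1) Does a secrecy rate independent of the number of hops survive collusion?
2) How much does collusion cost?

We take the nodes to be full duplex, since an untrusted relay cannot be relied on to stop listening. One operator holds the odd relays and the other holds the even relays. The relays follow the protocol, the two operators do not cooperate, and secrecy is measured by the leakage rate, as in [3].

The answer to the first question is yes. The answer to the second is given by Theorems 2 and 3. The table lists the fraction of the capacity of one link that can be used for secret communication as $P\to\infty$.

| | fixed $K\ge3$ | $K\ge P$ |
|---|---|---|
| with a public channel | $1$ | $1/2$ |
| without a public channel | $1/2$ | $1/3$ |

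With a public channel we determine the whole transition. To within a constant, the secrecy capacity is the average of the capacity of one link and the capacity of a link that carries the accumulated noise of $K$ hops. To our knowledge, these are the first characterizations of the secrecy capacity of a Gaussian line with colluding relays that are uniform in its length.

A key observation is that removing the noise at every hop, which is the purpose of the lattice code in [3], helps a coalition. A coalition that knows the exact differences of $m$ independent zero-mean inputs of power $P$ can estimate each input with mean square error $P/m$. Our schemes therefore let some noise accumulate on purpose, and the converses limit how much can be gained in this way.

The converses track the dependence among the terminals given the eavesdropper's view. This method comes from dependence balance [7] and multiterminal key agreement [8], [9]. The new ingredient is Theorem 1. The scheme of Section III retransmits amplified residuals, as in Ozarow's feedback code [10], with a modulus step similar to that of [11]. The scheme of Section IV uses compute-and-forward [12], dithered Gaussian shaping [13], and the relaying rule of [3].

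We use the following notation. Logarithms are to base 2 and $C(x)=\frac12\log(1+x)$. $H$ and $h$ denote entropy and differential entropy. The symbols $\lfloor x\rfloor$, $\{x\}$ and $\lfloor x\rceil$ denote the integer part, the fractional part and the nearest integer, taken componentwise. For a sequence $S=(S_0,\dots,S_m)$, the symbols $S_{<j}$, $S_{\ge j}$ and $S_{\ne j}$ denote the corresponding subsequences.

## II. THE CHAIN INEQUALITY

In this section we prove the inequality behind the converses and collect three lemmas for the coding schemes. We repeatedly use the following elementary fact.

(F) If $A$ and $B$ are independent given $D$, they remain independent when a function of $(A,D)$ and a function of $(B,D)$ are added to the condition.

*Theorem 1:* Let $S_0,\dots,S_m$ be a Markov chain on arbitrary standard Borel spaces. Let $x_j$ be a real function of $S_j$ with finite second moment. Let $y=(y_1,\dots,y_m)$, where $y_k=x_k-x_{k-1}+z_k$ and the $z_k$ are i.i.d. $\mathcal N(0,1)$, independent of $S$. Then, with $v=\mathrm{Var}(x_m-x_0)$,

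$$I(S;y)-2\sum_{j=1}^{m-1}I(S_j;y)\le m\,C(v/m).\tag{1}$$

*Proof:* In this proof information is measured in nats. Let $u_k=x_k-x_{k-1}$ and $y^\gamma=\sqrt\gamma\,u+z$ for $0\le\gamma\le1$. Define

$$e_k=E\,\mathrm{Var}(u_k\mid y^\gamma),\qquad a_{jk}=E\,\mathrm{Var}\big(E[u_k\mid S_j,y^\gamma]\ \big|\ y^\gamma\big).$$

By the law of total variance, $E\,\mathrm{Var}(u_k\mid S_j,y^\gamma)=e_k-a_{jk}$.

The identity of Guo, Shamai and Verdú [14] states that, for any random vector $u$ with finite second moment,

$$I(u;u+z)=\frac12\int_0^1\sum_kE\,\mathrm{Var}(u_k\mid y^\gamma)\,d\gamma .$$

Apply it with and without conditioning on $S_j$. Since $I(S_j;y)=I(u;y)-I(u;y\mid S_j)$, we get

$$I(S;y)=\frac12\int_0^1\sum_ke_k\,d\gamma,\qquad I(S_j;y)=\frac12\int_0^1\sum_ka_{jk}\,d\gamma.\tag{2}$$

By (F), $S_{<j}$ and $S_{>j}$ are independent given $(S_j,y^\gamma)$. For $k<l$, take the midpoint $j=\lfloor(k+l)/2\rfloor$, so that $k\le j\le l-1$. Then $u_k$ is a function of $S_{\le j}$ and $u_l$ is a function of $S_{\ge j}$. Hence

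$$\begin{aligned}2E\,\mathrm{Cov}(u_k,u_l\mid y^\gamma)&=2E\,\mathrm{Cov}\big(E[u_k\mid S_j,y^\gamma],\,E[u_l\mid S_j,y^\gamma]\ \big|\ y^\gamma\big)\\&\ge-a_{jk}-a_{jl}.\end{aligned}\tag{3}$$

A midpoint and one element of the pair leave at most two choices for the other element. So when (3) is summed over all $k<l$, each $a_{jk}$ appears at most twice. Since $\sum_ku_k=x_m-x_0$, this gives

$$\sum_ke_k-2\sum_{j=1}^{m-1}\sum_ka_{jk}\le E\,\mathrm{Var}(x_m-x_0\mid y^\gamma)\le\frac{v}{1+\gamma v/m}.\tag{4}$$

The last bound is the error of the best affine estimate from $\sum_ky_k^\gamma$, whose noise has variance $m$. Integrating (4) and using (2) gives (1). ∎

*Remark 1:* Nothing like (1) holds over a finite group. There, the differences of independent uniform symbols are independent of each single symbol. Over the reals, when $m\gg v$, the single states account for essentially at least half of what the differences reveal. The factor 2 is reminiscent of the bound on a transfer function by twice the sum of its Hankel singular values [15].

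The first lemma is a consequence of a theorem of Csiszár and Narayan.

*Lemma 1:* Terminals $0,\dots,s$ observe $N$ i.i.d. repetitions of finite-valued variables $B_0,\dots,B_s$, one variable each, together with an arbitrary public variable $F$. Let $0<R<I^*=\min_kI(B_{k-1};B_k\mid F)$ and $\varepsilon>0$. For large $N$, the terminals can agree by public discussion, with error probability at most $\varepsilon$, on a key of $\lceil NR\rceil$ bits whose entropy given $F^N$ and the discussion is at least $N(R-\varepsilon)$.

*Proof:* Suppose first that $F$ is finite valued. By [8, Theorem 2], any key rate below $H(B\mid F)-\sum_kR_k$ is achievable if $\sum_{k\in J}R_k\ge H(B_J\mid B_{J^c},F)$ for every nonempty proper subset $J$ of the terminals.

Take $R_0=H(B_0\mid F)-I^*$ and $R_k=H(B_k\mid B_{<k},F)$ for $k\ge1$. We have

$$\sum_{k\in J}H(B_k\mid B_{<k},F)-H(B_J\mid B_{J^c},F)=\sum_{k\in J}I(B_k;B_{J^c}\mid B_{<k},F)\ge0.$$

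If $0\in J$ and $j=\min J^c$, the terms with $k<j$ add up to at least $I(B_{<j};B_j\mid F)\ge I^*$. So all the constraints hold.

A general $F$ is replaced by a finite quantization $[F]$. By martingale convergence, refining the quantization makes both the change in $I^*$ and the quantity $I(B;F\mid[F])$ arbitrarily small. Revealing $F^N$ then lowers the entropy of the key by at most $N\,I(B;F\mid[F])$. ∎

*Lemma 2:* (a) Let $(A,B)$ be a Gaussian vector whose inverse covariance matrix has quadratic form $\mathcal E$. Suppose that for every $a$ there is a $b$ with $\mathcal E(a,b)\le\|a\|^2/\sigma^2$. Then $\mathrm{Cov}(A)\succeq\sigma^2I$.

(b) Let $\ell\ge1$, $j\in\mathbb Z$ and $\phi_k=\max(0,1-|k-j|/\ell)$. Then

$$\sum_{k\in\mathbb Z}(\phi_k-\phi_{k-1})^2+\ell^{-2}\sum_{k\in\mathbb Z}\phi_k^2\le4/\ell.$$

*Proof:* (a) The inverse covariance of $A$ has quadratic form $\min_b\mathcal E(a,b)$. (b) The steps of $\phi$ have size at most $1/\ell$ and total size 2. Also $\sum_k\phi_k^2\le1+2\ell/3\le2\ell$. ∎

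*Lemma 3:* Let $G\in\mathbb R^n$ have i.i.d. zero-mean Gaussian components of variance at most 1. There is a set of at most $2^{2.9n}$ integer vectors that contains $\lfloor G\rceil$ with probability tending to 1.

*Proof:* Each component of $\lfloor G\rceil$ has second moment at most $9/4$. Its entropy is therefore at most $\frac12\log\big(2\pi e(\frac94+\frac1{12})\big)<2.7$. Take the typical set. ∎

Consequently, a random hash of $3n$ bits singles out the true vector in this set with probability tending to 1.

## III. LINE NETWORK WITH A PUBLIC CHANNEL

### A. System Model

Node $0$ is the source, nodes $1,\dots,K$ are relays, and node $K+1$ is the destination. In each of $n$ channel uses, node $i$ sends $X_i$ and receives

$$Y_i=X_{i-1}+X_{i+1}+Z_i,\tag{5}$$

where $X_{-1}=X_{K+2}=0$ and the noises are i.i.d. $\mathcal N(0,1)$. Each node satisfies $\frac1n\sum_tE[X_i(t)^2]\le P$.

The source holds a message $W$, uniform on $\lceil2^{nR}\rceil$ values. Each node has private randomness, and there is common randomness known to all nodes, like the dithers of [3]. A node's input may depend on everything it has seen so far. In this section, any node may also post real-valued messages between channel uses on a public channel of unlimited capacity, which all nodes read.

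The *view* of an operator consists of everything known to its relays. A rate $R$ is achievable if there is a sequence of schemes with $n\to\infty$ in which the destination's estimate satisfies $\Pr(\hat W\ne W)\to0$ and

$$\tfrac1nI(W;\text{view of the odd relays})\to0,\qquad\tfrac1nI(W;\text{view of the even relays})\to0.$$

The supremum of achievable rates is $C_p(K,P)$ with the public channel and $C_s(K,P)$ without it.

*Remark 2:* Alternation is the only useful way to divide the relays between two operators. Each signal heard by a pair of adjacent relays depends, given their past view, on one side of the line only. By (F) the two sides stay independent given that view, so no positive rate can be kept secret from the pair.

*Theorem 2:* For all $K\ge1$ and $P>0$,

$$-6\le C_p(K,P)-\frac{C(P)+C(P/K)}2\le\frac54.\tag{6}$$

The rest of this section proves the theorem.

### B. An Upper Bound on the Secrecy Rate

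We use only secrecy from the $m=\lceil K/2\rceil$ odd relays. Divide the other nodes into groups. Group $j$ is node $2j$ for $0\le j<m$, and group $m$ consists of the nodes $2m,\dots,K+1$.

Let $S_j$ collect the private randomness and the entire receiver noise sequences of group $j$, with $W$ included in $S_0$. Let $F_0$ be the common randomness together with the private randomness of the odd relays. The variables $F_0,S_0,\dots,S_m$ are independent.

Let $F$ denote the current view of the odd relays. It starts as $F_0$ and grows as they receive signals and read public messages. Their inputs are functions of $F$. By induction on time, everything known to group $j$ is a function of $(S_j,F)$.

In a given channel use, put $x_j=(-1)^jX_{2j}$ and $y_k=(-1)^kY_{2k-1}$. By (5), the view grows by

$$y_k=x_k-x_{k-1}+z_k,\qquad k=1,\dots,m,\tag{7}$$

with fresh standard Gaussian noises $z_k$. By (F) and induction, $S_0,\dots,S_m$ is at all times a Markov chain given $F$. Define

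$$\Psi(F)=\sum_{j=1}^mI(S_{<j};S_{\ge j}\mid F)=\sum_{j=1}^mI(S_{<j};S_j\mid F),\tag{8}$$

where the equality is the Markov property. Initially $\Psi=0$. A public message is a function of $F$ and at most one $S_i$, so it cannot increase any term of the first sum.

For a channel use, the chain rule gives

$$I(S_j;S_{<j}\mid F,y)+I(S_j;y\mid F)=I(S_j;S_{<j}\mid F)+I(S_j;y\mid S_{<j},F).$$

Summing over $j=0,\dots,m$ yields

$$\Psi(F,y)-\Psi(F)=I(S;y\mid F)-\sum_{j=0}^mI(S_j;y\mid F).$$

Apply Theorem 1 for each value of $F$, and use the concavity of $C$. Dropping nonpositive terms, we get

$$2\big(\Psi(F,y)-\Psi(F)\big)\le I(S;y\mid F,S_0)+m\,C\big(E(x_m-x_0)^2/m\big).\tag{9}$$

Let $F_n$ be the final view. By Fano's inequality and the secrecy constraint,

$$I(S_0;S_m\mid F_n)\ge I(W;\hat W\mid F_n)\ge nR-o(n).\tag{10}$$

Each term of the first sum in (8) is finally at least this large. Sum (9) over the channel uses and apply the power constraint:

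$$2m\big(nR-o(n)\big)\le\sum_{t=1}^nI(S;y(t)\mid F,S_0)+nm\,C(4P/m).\tag{11}$$

In the $t$th term, $F$ is the view just before channel use $t$. By (7), the sum is at most $nm\,C(4P)$. Therefore

$$C_p(K,P)\le\tfrac12C(4P)+\tfrac12C(4P/m).$$

Since $m\ge K/2$, this gives the upper bound in (6).

### C. Signaling Scheme

The even nodes form one *chain* and the odd nodes form another. Number the members of a chain $0,\dots,r$ from left to right, so that $r\le K$. Let $x_k$ be $(-1)^k$ times the input of member $k$. The relay between members $k-1$ and $k$ is called *listener* $k$. Up to sign it receives $y_k=x_k-x_{k-1}+z_k$.

If the source is not a member, it hears $x_0$ in unit noise and is given the index $-1$. If the destination is not a member, it hears $x_r$ in unit noise and is given the index $r+1$. The members, the source and the destination are the *terminals* of the chain.

The two chains involve disjoint sets of inputs, outputs and noises. We run independent copies of one scheme on both at the same time. The odd relays take part in the even chain only as listeners, and conversely.

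In this section every listener publishes what it receives. Member $k$ then computes

$$V_k=x_k-\sum_{i=1}^ky_i=x_0-\sum_{i=1}^kz_i.\tag{12}$$

Terminals $-1$ and $r+1$, when present, likewise compute $V_{-1}$ and $V_{r+1}$, which equal $V_0$ and $V_r$ plus unit noise. Thus the values of consecutive terminals always differ by a standard Gaussian variable.

Each chain produces a key through Lemma 1, and the source publishes the binary sum of $W$ and the two keys. Even if an operator is given all the data of the chain in which its relays are members, the key of the other chain hides $W$. So it suffices to bound the key rate of one chain. Let $M=K+3$, and note that $4\le M\le4K$.

*1) The Case $P<12M$:* The members send independent $\mathcal N(0,P)$ symbols.

*2) The Case $P\ge12M$:* Put $p=P/3$, $g=\sqrt{p/M}\ge2$ and $\Delta=\sqrt{2M}$. The scheme has $T$ rounds of $n$ channel uses each, and superscripts denote rounds. In its ideal form, member $k$ sends

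$$x_k^t=\xi_k^t+g\,(V_k^{t-1}-Q^{t-1}),\qquad\text{where}\quad Q^t=x_0^t+\nu^t.\tag{13}$$

Here $V^0_k=Q^0=0$. The vector $\xi_k^t$ is fresh i.i.d. $\mathcal N(0,p)$ noise drawn by member $k$, and $\nu^t$ is fresh i.i.d. $\mathcal N(0,M)$ noise drawn by member $0$. The second term of $x^t_k$ is a random walk along the line. Its role is to stop the coalition from locating the inputs by averaging over $k$.

To carry out (13), the terminals must learn $Q^t$. Write $Q^t=\Delta J^t+A^t$ with $J^t=\lfloor Q^t/\Delta\rfloor$. Member $0$ publishes $A^t$ and a random $3n$-bit hash of $J^t$. Terminal $k$ computes

$$\big\lfloor(V_k^t-A^t)/\Delta\big\rceil=J^t-\big\lfloor(Q^t-V_k^t)/\Delta\big\rceil.$$

By (12), the components of $Q^t-V_k^t$ are i.i.d. Gaussian with variance $M+|k|<\Delta^2$. By Lemma 3, the terminal recovers $J^t$, and hence $Q^t$, with probability tending to 1.

In the actual scheme each member uses its own estimate of $V_k^{t-1}-Q^{t-1}$, and replaces it by zero if its squared norm exceeds $2Mn$. The power is then at most $p+2Mg^2=P$. For fixed $K$ and $T$, the actual and ideal schemes coincide with probability tending to 1 as $n\to\infty$.

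### D. A Lower Bound on the Secrecy Rate

Let $R^*=\frac12C(P)+\frac12C(P/K)$. We may assume $P\ge1$, since otherwise $R^*<6$.

In the first case, given $y$, the vector $(V_0,\dots,V_r)$ is Gaussian with inverse covariance form $\sum_k(v_k-v_{k-1})^2+\sum_kv_k^2/P$. Lemma 2 with $\ell=\sqrt P$ gives $\mathrm{Var}(V_j\mid y)\ge\sqrt P/4$ for every member $j$. For any terminal $j'$ adjacent to $j$,

$$I(V_j;V_{j'}\mid y)\ge h(V_j\mid y)-h(V_j-V_{j'})\ge\tfrac14\log P-1.$$

Since $P<48K$, this exceeds $R^*-3$. Fine quantization and Lemma 1 complete this case.

In the second case, consider first the ideal scheme with $n=1$. Let $V_k$, $Q$, $J$, $A$ and $y$ collect all $T$ rounds. The map from $(\xi,z,\nu)$ to $(V_0,\dots,V_r,Q,y)$ is a linear bijection. Its inverse is

$$z_k^t=V^t_{k-1}-V^t_k,\qquad\nu^t=Q^t-V_0^t,\qquad\xi_k^t=V_k^t+\sum_{i\le k}y_i^t-g(V_k^{t-1}-Q^{t-1}).$$

Hence, given $y$, the pair $(V,Q)$ is Gaussian with inverse covariance form

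$$\mathcal E(v,q)=\sum_{t=1}^T\Big[\sum_{k=1}^r(v_k^t-v_{k-1}^t)^2+\frac{(q^t-v_0^t)^2}M+\frac1p\sum_{k=0}^r\big(v_k^t-g(v_k^{t-1}-q^{t-1})\big)^2\Big],\tag{14}$$

where $v^0=0$ and $q^0=0$. We apply Lemma 2(a) to two families of test vectors.

*1) The Entropy of $Q$:* Let $q'=(q^2,\dots,q^T)$ be given. Define $w^T=0$ and $w^{t-1}=(q^t+w^t)/g$ for $t=T,\dots,2$. Put $q^1=-w^1$ and $v_k^t=q^t+w^t$ for all $k$. The first and third terms of (14) vanish, so $\mathcal E=\|w\|^2/M$.

The recursion gives $g\|w\|\le\|q'\|+\|w\|$, so $\|w\|\le2\|q'\|/g$. Thus $\mathcal E\le4\|q'\|^2/p$.

Next, $v=0$ and $q=(1,0,\dots,0)$ give $\mathcal E\le(r+2)/M\le1$. Hence $h(Q^1\mid Q^2,\dots,Q^T,y)>0$. Together, these bounds give

$$h(Q\mid y)\ge\frac{T-1}2\log\frac{2\pi e\,p}4.\tag{15}$$

*2) The Entropy of $V_j$ Given $Q$:* Conditioning on $Q$ sets $q=0$ in (14). For a member $j$ and $a\in\mathbb R^T$, take $v_k^t=a^t\phi_k$, with $\phi$ as in Lemma 2(b) and $\ell=\sqrt M/2$. Since $1/M+(1+g)^2/p\le4/M=\ell^{-2}$, we have $\mathcal E\le8\|a\|^2/\sqrt M$. Therefore

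$$h(V_j\mid y,Q)\ge\frac T2\log\frac{2\pi e\sqrt M}8.\tag{16}$$

Let $B_k=(J,V_k)$. Since $h(Q\mid y)=H(J\mid A,y)+h(A\mid y)$ and $h(A\mid y)\le T\log\Delta$, a member $j$ and an adjacent terminal $j'$ satisfy

$$\begin{aligned}I(B_j;B_{j'}\mid y,A)&=H(J\mid y,A)+I(V_j;V_{j'}\mid y,Q)\\&\ge h(Q\mid y)-T\log\Delta+h(V_j\mid y,Q)-\tfrac T2\log2\pi e\\&\ge\frac T2\log\frac{2\pi e\,p}{64\sqrt M}-\frac12\log\frac{2\pi e\,p}4.\end{aligned}\tag{17}$$

Fix finite quantizers of the $B_k$ for which the bound (17) still holds to within one bit, and return to general $n$. The mutual information is multiplied by $n$. Conditioning also on the hash values lowers it by at most $3nT$.

Passing from the ideal to the actual scheme lowers it by $o(n)$. Indeed, conditioning on whether the two schemes coincide changes each mutual information by at most one bit. When they coincide, the two contributions are equal. The other event has probability $o(1)$, and the logarithms of the alphabet sizes are $O(n)$.

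Now apply Lemma 1 to independent repetitions of the actual scheme, with all published data as $F$. Letting $n\to\infty$ and then $T\to\infty$, we obtain

$$C_p(K,P)\ge\frac12\log\frac{2\pi e\,P}{192\sqrt M}-3\ge\frac12\log\frac P{\sqrt K}-5.25.$$

Since $P\ge48$ and $P/K\ge12$, we have $R^*\le\frac12\log(P/\sqrt K)+0.04$. This completes the proof of Theorem 2. ∎

## IV. LINE NETWORK WITHOUT A PUBLIC CHANNEL

We now remove the public channel, so that all communication passes through (5). The model is otherwise that of Section III-A.

*Theorem 3:* (a) For all $K\ge3$ and $P>0$,

$$\tfrac14\log(P/K)-3\le C_s(K,P)\le\tfrac12C(2P).\tag{18}$$

(b) There is a universal constant $c$ such that, for all $P\ge4$,

$$C_s(K,P)\ge\tfrac16\log P-\tfrac13\log\log P-c\qquad\text{for every }K\ge1,\tag{19}$$

$$C_s(K,P)\le\tfrac16\log P+c\qquad\text{for every }K\ge P.\tag{20}$$

### A. An Upper Bound on the Secrecy Rate

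We keep the notation of Section III-B, and write $F_t$ for the view after $t$ channel uses. Let $\alpha_j=I(S_j;F_n\mid S_{\ne j})$. This measures the fresh randomness that group $j$ puts on the air. We first show that this randomness competes with the message:

$$\alpha_j+I(W;\hat W)\le nC(2P),\qquad1\le j\le m-1.\tag{21}$$

Let $U_t=(F_{t-1},S_{\ne j})$. Let $\Gamma_t=(x_j+z_j,\ x_j-z_{j+1})$ at time $t$, and let $\eta_t$ be its second component. Given $U_t$, the pair $(y_j,y_{j+1})$ is equivalent to $\Gamma_t$, and the other $y_k$ are known values plus independent noise. Hence

$$\alpha_j=\sum_tI(S_j;\Gamma_t\mid U_t).\tag{22}$$

Let $\Theta$ consist of $F_0$, $S_{>j}$ and the noise sequences $z_k$ with $k\ge j+2$. It is independent of $W$. All signals to the right of node $2j$ are determined by $\Theta$ and $\eta_1,\dots,\eta_n$. Therefore

$$I(W;\hat W)\le\sum_tI(W;\eta_t\mid\eta_1,\dots,\eta_{t-1},\Theta)\le\sum_tI(U_t;\Gamma_t).\tag{23}$$

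For the last step, the noises $z_k$ in $\Theta$ at times $t$ and later are independent of all other variables in the $t$th term and can be dropped. The remaining conditioning variables, and $W$, are functions of $U_t$.

The $t$th terms of (22) and (23) add up to $I(x_j;\Gamma_t)\le C(2E[x_j(t)^2])$. The power constraint now gives (21). In the same way as (22), $\alpha_m\le nC(P)$.

If $K\ge3$, then $m\ge2$. By (10), the Markov property and the independence of the $S_j$,

$$nR-o(n)\le I(S_0;S_1\mid F_n)\le I(S_1;F_n,S_{\ne1})=\alpha_1.$$

With (21) and Fano's inequality, this gives the upper bound in (18).

Without public messages, the sum in (11) equals $I(S;F_n\mid S_0)$. Since the $S_j$ are independent, this is at most $\sum_{j=1}^m\alpha_j$. Using (21) for each $j<m$, we obtain

$$C_s(K,P)\le\frac m{3m-1}\big(C(2P)+C(4P/m)\big).\tag{24}$$

Here $\frac m{3m-1}\le\frac13+\frac1{6m}$. If $K\ge P$, then $m\ge P/2$, so both $C(4P/m)$ and $C(2P)/m$ are bounded by universal constants. This proves (20).

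### B. Signaling Scheme

We use the two chains of Section III-C, but nothing is published. The first phase creates keys on long *segments* of each chain, inside which the relays decode lattice sums. The segments are separated by shorter gaps in which noise accumulates. The second phase carries the message, masked by these keys.

We may assume that $P$ exceeds a universal constant, since otherwise the lower bounds in Theorem 3 are negative. Let $q$ be an odd prime with $\sqrt P\le q\le2\sqrt P$, and put

$$\ell=\lceil\sqrt P\,\rceil,\qquad L=\lceil\log P\rceil,\qquad\sigma^2=\frac{\sqrt P}{4L},\qquad d=\Big\lfloor\frac{n(\log\sigma-4)}{\log q}\Big\rfloor.$$

*1) Segments and Tracks:* The first phase has $L$ rounds of $n$ channel uses. In each chain, the segments are the nonempty sets

$$I_j=[j\ell,\ (j+L-1)\ell]\cap\{0,\dots,r\},\qquad j\in\mathbb Z.$$

Segments with different indices are regarded as distinct. Segment $I_j$ is active in round $j\bmod L$, so consecutive segments of one round are $\ell$ links apart.

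The segments whose indices lie in one residue class modulo $L-1$ form a *track*. There are $L-1$ tracks. Each track covers the chain, and its consecutive segments share an endpoint.

*2) The First Phase:* In every round, all members send independent vectors $x_k$ with i.i.d. $\mathcal N(0,P)$ components. Each segment $I$ has two independent, uniformly random public matrices over $\mathbb F_q$ with $n$ columns. The matrix $H_I$ has $\lceil3n/\log q\rceil$ rows, and $G_I$ has $d$ rows.

For $k\in I$, in the round in which $I$ is active, let $t_k=\lfloor x_k\rfloor\bmod q$. The pair $(\{x_k\},H_It_k)$ is the *dither* of member $k$. It is drawn in advance as common randomness, and the member draws $x_k$ from its conditional law given the dither. Thus $x_k$ lies in a publicly known coset of the lattice $\{x\in\mathbb Z^n:H_Ix=0\bmod q\}$. Members in the gaps have no dither.

Suppose $k-1,k\in I$. Listener $k$ removes the fractional parts from $y_k$, rounds, and obtains $t_k-t_{k-1}+\lfloor z_k\rceil$ modulo $q$. It knows $H_I(t_k-t_{k-1})$ from the dithers. By Lemma 3, it recovers $t_k-t_{k-1}$ with probability tending to 1. In the same way, the source obtains $t_0$ if $0\in I$, and the destination obtains $t_r$ if $r\in I$.

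Put $\varphi_I(k)=G_It_k$. For each chain and each track, the nodes form the following terms in $\mathbb F_q^d$:

1) The source forms $\varphi_I(0)$, where $I$ is the first segment of the track.
2) Listener $k$ forms $\varphi_I(k)-\varphi_I(k-1)$, where $I$ is the segment of the track that contains $k-1$ and $k$.
3) A member $k$ shared by consecutive segments $I,I'$ forms $\varphi_{I'}(k)-\varphi_I(k)$.

These terms telescope to $\varphi_I(r)$ for the last segment $I$, which the destination knows.

Node $i$ adds up its terms from both chains, track by track, into a vector $s_i\in\mathbb F_q^{(L-1)d}$. The source also adds the message $W\in\mathbb F_q^{(L-1)d}$ to $s_0$. The destination can then find $W$ from $s_0+\dots+s_K$.

*3) The Second Phase:* All nodes use one linear code over $\mathbb F_q$, with symbols sent as integers of magnitude at most $(q-1)/2\le\sqrt P$. A receiver rounds and reduces modulo $q$. By Lemma 3, a random parity check matrix gives a code of rate approaching $b=\log q-3$ with which each node decodes the sum of its neighbors' messages.

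Split each $s_i$ into $B$ equal pieces $s_i(1),\dots,s_i(B)$, padding if necessary, and let $s_i(\tau)=0$ for all other $\tau$. In slots $\tau=1,\dots,B+K$, the nodes send the messages

$$\begin{aligned}c_0(\tau)&=c_1(\tau-1)+s_0(\tau),\\c_i(\tau)&=c_{i-1}(\tau-1)+c_{i+1}(\tau-1)-c_i(\tau-2)+s_i(\tau-i),\qquad1\le i\le K.\end{aligned}$$

The destination is silent, so $c_{K+1}=0$, and all messages are zero for $\tau\le0$. This is the relaying rule of [3, (23)] with an added local term.

The differences $f_i(\tau)=c_i(\tau)-c_{i+1}(\tau-1)$ satisfy $f_0(\tau)=s_0(\tau)$ and $f_i(\tau)=f_{i-1}(\tau-1)+s_i(\tau-i)$. Hence the destination decodes

$$c_K(\tau)=f_K(\tau)=\sum_{i=0}^Ks_i(\tau-K).$$

For fixed $K$, $P$ and $B$, the two phases involve finitely many decoding operations. The error probability therefore tends to zero as $n\to\infty$.

### C. A Lower Bound on the Secrecy Rate

Fix an operator, and consider the chain in which its relays are the listeners. For a segment $I$ with left endpoint $k_0$, define the key $\kappa_I=\varphi_I(k_0)$. In the round of $I$, let $\Omega_I$ consist of all the $y_k$, the exact differences $x_k-x_{k-1}$ inside $I$, and the inputs of all members of the other active segments.

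Consider one of the $n$ components. Given $\Omega_I$, the inputs are Gaussian with inverse covariance form

$$\sum_k(v_k-v_{k-1})^2+\sum_kv_k^2/P,$$

restricted to vectors $v$ that are constant on $I$ and zero on the other active segments. Take $v$ equal to 1 on $I$, falling linearly to 0 across the adjacent gaps, and zero elsewhere. The form is then at most

$$\frac2\ell+\frac{(L+1)\ell}P\le\frac{4L}{\sqrt P}=\frac1{\sigma^2}.$$

By Lemma 2(a), $\mathrm{Var}(x_{k_0}\mid\Omega_I)\ge\sigma^2$.

A unimodal density reduced modulo $q$ is bounded by its maximum plus $1/q$. Since $\sigma\le q/2$, the conditional density of $x_{k_0}\bmod q$ is at most $1/(\sigma\sqrt{2\pi})+1/q\le1/\sigma$. The fractional part has differential entropy at most zero. Hence, per component,

$$H(t_{k_0}\mid\{x_{k_0}\},\Omega_I)\ge\log\sigma.\tag{25}$$

We use privacy amplification in the following form [16]. Let a finite-valued source and its side information be i.i.d. Apply a uniformly random linear map whose output rate is below the conditional entropy. Then the output is within $o(1)$, in total variation, of being uniform and independent of the side information and the map.

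The map $(H_I,G_I)$ has rate $\log\sigma-1+o(1)$. By (25), $\kappa_I$ is nearly uniform and nearly independent of $(\{x_{k_0}\},H_It_{k_0},\Omega_I)$ and the matrices.

Let $\Sigma$ consist of all matrices, all dithers, all listeners' observations, the exact differences inside all segments, and all first-phase data of the other chain. Both $\Sigma$ and the keys other than $\kappa_I$ are functions of the variables just listed and of data independent of this round of this chain. Replacing the keys by uniform variables one at a time shows that, up to $o(1)$ in total variation, they are jointly uniform and independent of $\Sigma$. All these variables are independent of $W$.

The operator's view is a function of $\Sigma$, the vectors $s_0,\dots,s_K$, and independent second-phase randomness. Suppose that no decoding error occurs in the first phase, which has probability $1-o(1)$. Then these vectors are determined by $\Sigma$ and, for each track, by:

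1) the differences $\kappa_{I'}-\kappa_I$ of consecutive keys;
2) the sum of the first key and the corresponding part of $W$.

For uniform independent keys, these quantities are uniform and independent of $(W,\Sigma)$. So the joint law of $W$ and the view is within $o(1)$ of a product law. Since $W$ has $O(n)$ bits, the leakage is $o(n)$. The same argument applies to the other operator.

It remains to count channel uses. The message has asymptotically $a=(1-1/L)(\log\sigma-4)$ bits per channel use of the first phase. The second phase carries it at a rate approaching $b$ as $n\to\infty$ and then $B\to\infty$. Since $b\ge2a$,

$$C_s(K,P)\ge\frac{ab}{a+b}\ge\frac23a=\frac16\log P-\frac13\log\log P-O(1).$$

The constant does not depend on $K$. This proves (19).

For the lower bound in (18), use one round and one track, with the whole chain as the only segment. The test vector $v\equiv1$ gives $\mathrm{Var}(x_0\mid\Omega_I)\ge P/(r+1)$. The same proof therefore applies with $\sigma^2=P/(4K)$. Now $a=\frac12\log(P/K)-5\le b$, so whenever $a>0$ the rate is at least $a/2$. This completes the proof of Theorem 3. ∎

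*Remark 3:* Fix $P_0$ for which the right side of (19) is positive. For $P<P_0$, the nodes can use power $P_0$ during a fraction $P/P_0$ of the time. Thus at every $P>0$, a positive secrecy rate is achievable against both coalitions regardless of the number of hops.

## V. CONCLUSION

Two operators that do not cooperate suffice for secret communication over an arbitrarily long full-duplex Gaussian line of untrusted relays. With a public channel, the secrecy capacity is the average of $C(P)$ and $C(P/K)$ to within a constant. Without one, the usable fraction of the link capacity at high signal-to-noise ratio is one half for fixed $K\ge3$ and one third for $K\ge P$.

Three questions are not settled here. Without a public channel, our bounds do not match when $K=P^\beta$ with $0<\beta<1$. We do not know whether the $\log\log P$ term in (19) can be removed. Finally, our schemes do not cover coalitions that contain relays of both parities.
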